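# Convexification in an Outcome Space of Fixed Dimension: Exponential Lower Bounds for Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilinear program whose objective depends on a few linear outcomes can be solved by searching the extreme points of a low-dimensional outcome polyhedron. The usual alternative is to convexify it. This article shows that low dimension does not guarantee a small convexification, even when semidefinite constraints are allowed. Let $K$ be the convex hull of the monomial vectors of degree at most four over the unit cube in $\mathbb R^{13}$. We prove that, for small $\varepsilon$, every semidefinite description of a set within distance $\varepsilon$ of $K$ has order greater than $\varepsilon^{-1/169}$. We then construct outcome polyhedra $Y\subseteq\mathbb R^{182}$ of decision polyhedra with $n$ variables. Every semidefinite program that returns the optimal values of all bilinear programs over $Y\times Y$, by a linear change of objective on a fixed feasible set, has order $2^{\Omega(n)}$. Enumerating the extreme points of $Y$ matches this bound up to the constant in the exponent. We also obtain polytopes of fixed dimension that admit polynomial-time linear optimization but need semidefinite descriptions of order exponential in their bit length.

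**Key words:** Outcome polyhedron; Bilinear programming; Global optimization; Semidefinite programming; Extension complexity; Sums of squares

## 1. Introduction

Consider a global optimization problem over a compact decision polyhedron
$$Z=\{z\in\mathbb R^n\mid Az=b,\ z\ge 0\}$$
whose objective depends on $z$ only through $y=Dz\in\mathbb R^p$. Benson and Sun [1] argued that, when $p$ is small, such a problem should be attacked in the outcome polyhedron $Y=D[Z]$. They showed how to find an extreme point of $Y$ and how to pivot to its neighbors. Their main examples were bilinear and multiplicative programs.

Even for fixed $p$, however, $Y$ can have exponentially many extreme points. It is therefore natural to ask whether low dimension allows the search to be replaced by one small convex program. There is some reason for hope. A disc can be approximated within $\varepsilon$ by the outcome set of a linear program of size $O(\log(1/\varepsilon))$ [2]. The logarithm, which has no exact semidefinite description, has semidefinite approximations of polylogarithmic size [8].

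We show that the answer is negative in general. The article has three results.

1. One fixed semialgebraic convex body $K$ needs semidefinite descriptions of order a power of $1/\varepsilon$ at accuracy $\varepsilon$ (Theorem 4.1).
2. For explicit outcome polyhedra of fixed dimension, every exact semidefinite convexification of bilinear programming has order at least a fixed power of the number of extreme points (Theorem 5.1). Listing those points is thus optimal, up to a polynomial, among such convexifications.
3. In a fixed dimension, polynomial-time linear optimization over a polytope does not imply a small semidefinite description (Corollary 5.1).

The main theorem also gives the lower bound $2^{\Omega(n/\log n)}$ for the correlation polytope (Corollary 5.2).

The closest earlier result is due to Scheiderer [19], who proved that sets such as $K$ have no exact semidefinite description; see also Fawzi [7]. His idea is that a semialgebraic certificate is smooth at a generic point, where it yields an impossible sum of squares. Our last step is a quantitative form of that idea. The difficulty is that an approximate certificate may oscillate at every scale down to $\varepsilon$. We remove the oscillations by averaging certificates, using the Fourier calculation behind velocity averaging lemmas [11].

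Strong semidefinite lower bounds are known when the dimension grows. Lee, Raghavendra and Steurer [17] proved the bound $2^{\Omega(n^{2/13})}$ for the correlation polytope. A recent preprint [18] proves $2^{\Omega(n)}$ for the perfect matching polytope on $n$ nodes. In fixed dimension, counting arguments show that hard polygons exist, for linear [9] and for semidefinite [5] descriptions, but do not exhibit them. See [16] for further results on linear descriptions in low dimension. To our knowledge, no explicit family of fixed dimension was known to need semidefinite descriptions of order superpolynomial in its bit length.

Section 2 gives the definitions and relates them to the examples of [1]. Section 3 turns an approximate description of $K$ into a polynomial one on a small cube. Section 4 proves the main theorem, and Section 5 constructs the polyhedra.

## 2. Motivation

For symmetric matrices, write $\langle X,B\rangle=\operatorname{tr}(XB)$. The symbol $\|\cdot\|$ denotes the Frobenius norm. A *semidefinite decision set of order $r$* is the intersection of the cone of $r\times r$ positive semidefinite matrices with an affine subspace. The coefficients may be arbitrary real numbers.

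For a convex set $C$, let $\operatorname{sd}(C)$ be the least order of a semidefinite decision set that has $C$ as an affine image. Diagonal matrices show that $\operatorname{sd}(Y)\le n$ for the outcome polyhedron above. Taking an affine image or adding a linear equation does not increase $\operatorname{sd}$. Adding a linear inequality increases it by at most one.

We call $C$ an *$\varepsilon$-approximation* of $K$ if each point of either set is within distance $\varepsilon$ of a point of the other, in the norm $|\cdot|_\infty$.

**EXAMPLE 2.1. Bilinear programming.** Given an outcome polyhedron $Y$, consider the problems
$$\min\ \langle d,y\rangle+y^TEy'+\langle d',y'\rangle,\quad\text{s.t. } y,y'\in Y. \tag{1}$$
Each is a linear program over
$$H(Y)=\operatorname{conv}\{(y,y',yy'^T)\mid y,y'\in Y\}.$$
An *exact convexification* is a convex set $C$ over which each of these linear objectives has the same infimum as over $H(Y)$. Equivalently, the closure of $C$ is $H(Y)$.

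By bilinearity, $H(Y)$ is generated by pairs from the set $Y_{\rm ex}$ of extreme points. These points can be listed by pivoting as in [1]. The list gives an exact convexification with
$$\operatorname{sd}(C)\le |Y_{\rm ex}|^2. \tag{2}$$

**EXAMPLE 2.2. Multiplicative programming.** Suppose that the outcome polyhedron is $[0,1]^{13}$ and that the objective is a sum of products of at most four affine functions. Let $\phi(x)\in\mathbb R^{2379}$ list the monomials of degrees one through four in $x\in\mathbb R^{13}$. Up to a constant, the objective is $\langle d,\phi(x)\rangle$, so the problem is a linear program over
$$K=\operatorname{conv}\,\phi([0,1]^{13}).$$
Suppose that minimizing over a convex set $C$ gives the optimal value within $\varepsilon/2$ for every $d$ with $|d|_1\le1$. By separation, $C$ is then an $\varepsilon$-approximation of $K$.

On the unit cube,
$$|\phi(x)-\phi(x')|_\infty\le4|x-x'|_\infty. \tag{3}$$
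A grid therefore gives an $\varepsilon$-approximation with $\operatorname{sd}(C)=O(\varepsilon^{-13})$. The question is whether a size polynomial in $\log(1/\varepsilon)$ can suffice.

## 3. Smoothing a semidefinite description

In this section and the next, all constants in $O(\cdot)$ are absolute. In particular, they do not depend on the order $r$.

We use the polynomial of Choi and Lam [6],
$$Q(u)=1+u_1^2u_2^2+u_2^2u_3^2+u_3^2u_1^2-4u_1u_2u_3 .$$
It is nonnegative by the arithmetic-geometric mean inequality, but it is not a sum of squares. Indeed, the polynomials being squared would have degree at most two. Comparing the coefficients of $u_i^4$ and then of $u_i^2$ shows that they could contain only $1,u_1u_2,u_2u_3,u_3u_1$. No product of two of these monomials is $u_1u_2u_3$.

For $0<\delta\le1$, set $Q_\delta(v)=\delta^4Q(v/\delta)$. This is a nonnegative quartic with bounded coefficients. Write
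$$x=(s,t)\in[0,1]^{10}\times[0,1]^3 .$$
We test a description of $K$ against the quartics $Q_\delta(t-Ms-c)$, where
$$M\in[0,1]^{3\times10},\qquad c\in[-10,1]^3 .$$

The first lemma combines the factorization argument of [13] with a rescaling in the spirit of [5].

**LEMMA 3.1.** *Let $0<\varepsilon,\delta\le1$, and let $C$ be an $\varepsilon$-approximation of $K$ with $\operatorname{sd}(C)\le r-1$. Then there are piecewise constant functions $X(s,t)$ and $B(M,c)$, whose values are positive semidefinite $r\times r$ matrices, such that*
$$\operatorname{tr}X(s,t)\le r,\qquad \operatorname{tr}B(M,c)=O(1),$$
$$\langle X(s,t),B(M,c)\rangle=Q_\delta(t-Ms-c)+O(\varepsilon). \tag{4}$$

*Proof.* Write $C=D[Z]$, where $Z$ is a semidefinite decision set of order at most $r-1$ and $D$ is affine. By restricting to the sum of the ranges of the matrices in $Z$, we may assume that $Z$ contains a positive definite matrix.

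For each $(M,c)$, let $\ell$ be the affine function with $\ell(\phi(s,t))=Q_\delta(t-Ms-c)$. Its coefficients are $O(1)$, and $\ell\ge0$ on $K$. Hence $\ell+a_0\varepsilon\ge0$ on $C$, for an absolute constant $a_0$. Semidefinite duality under Slater's condition gives $V\succeq0$ and $\beta\ge0$ with
$$\ell(D(W))+a_0\varepsilon=\langle W,V\rangle+\beta\qquad\text{for all }W\in Z .$$
Set $B(M,c)=V\oplus\beta$. For each $(s,t)$, choose $W\in Z$ with $|D(W)-\phi(s,t)|_\infty\le\varepsilon$, and set $X(s,t)=W\oplus1$. Then (4) holds.

Partition both domains into finitely many boxes of side at most $\varepsilon$. On each box, use the matrix chosen for one of its points. This preserves (4), because $Q_\delta(t-Ms-c)$ is Lipschitz with constant $O(1)$.

Now compress all the matrices to the sum of the ranges of the finitely many values of $X$. Let $\bar X$ maximize the determinant over the convex hull of those values. It is positive definite. Replace $X$ by $\bar X^{-1/2}X\bar X^{-1/2}$ and $B$ by $\bar X^{1/2}B\bar X^{1/2}$. These operations do not change the inner products, and the maximizer becomes $I$.

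The derivative of $\log\det((1-\lambda)I+\lambda X)$ at $\lambda=0$ is nonpositive, so $\operatorname{tr}X\le r$. Moreover, $\operatorname{tr}B=\langle I,B\rangle$ is a convex combination of the bounded quantities (4). Padding with zeros restores the order $r$. □

Nothing so far prevents $B$ from oscillating. For a fixed $s$, however, all pairs $(M,c)$ with the same value of $Ms+c$ give the same polynomial in $t$. Their matrices may be averaged, and for some $s$ the average is smooth.

**LEMMA 3.2.** *In the setting of Lemma 3.1, there are $s\in[0,1]^{10}$ and a continuous matrix function $\bar B$ on $\mathbb R^3$ with the following properties.*

*(a) $\bar B(v)\succeq0$ and $\|\bar B(v)\|=O(1)$ for all $v$.*

*(b) $\langle X(s,t),\bar B(v)\rangle=Q_\delta(t-v)+O(\varepsilon)$ for all $t,v\in[0,1]^3$.*

*(c) The entries of $\bar B$ belong to the Sobolev space $H^5(\mathbb R^3)$, and*
$$\int_{\mathbb R^3}\sum_{|\alpha|=5}\|\partial^\alpha\bar B(v)\|^2\,dv=O(1).$$

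*Proof.* Set $B(M,c)=0$ when $c\notin[-10,1]^3$. For $s\in\mathbb R^{10}$, define
$$B_s(v)=\int_{[0,1]^{3\times10}}B(M,v-Ms)\,dM .$$
Each $B_s$ satisfies (a) and has bounded support. If $s\in[0,1]^{10}$ and $v\in[0,1]^3$, then $v-Ms\in[-10,1]^3$. Integrating (4) therefore gives (b) for $B_s$.

Let a hat denote the Fourier transform in the last three variables. Then
$$\widehat{B_s}(\xi)=\int e^{-2\pi i\,\xi^TMs}\,\widehat B(M,\xi)\,dM .$$
Fix $\xi\ne0$, and choose $k$ with $\xi_k^2\ge|\xi|_2^2/3$. Let $m\in[0,1]^{10}$ be row $k$ of $M$, and let $M'$ consist of the other two rows. The Cauchy-Schwarz inequality in $M'$ gives
$$\|\widehat{B_s}(\xi)\|^2\le\int\Big\|\int e^{-2\pi i\,\xi_k\langle m,s\rangle}\,\widehat B(M,\xi)\,dm\Big\|^2dM' .$$
The inner integral is a Fourier transform in $m$, evaluated at $\xi_ks$. Applying Plancherel's theorem in $\mathbb R^{10}$ to each entry, we obtain
$$\int_{\mathbb R^{10}}\|\widehat{B_s}(\xi)\|^2\,ds\le|\xi_k|^{-10}\int\|\widehat B(M,\xi)\|^2\,dM .$$
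Multiply by $|\xi|_2^{10}$, integrate over $\xi$, and apply Plancherel's theorem in $\mathbb R^3$. This yields
$$\int_{\mathbb R^{10}}\int_{\mathbb R^3}|\xi|_2^{10}\,\|\widehat{B_s}(\xi)\|^2\,d\xi\,ds\le3^5\iint\|B(M,c)\|^2\,dc\,dM=O(1),$$
where the last step uses $\|B\|\le\operatorname{tr}B$.

Thus the inner integral on the left is $O(1)$ for some $s\in[0,1]^{10}$, which is (c). By Sobolev's embedding theorem, this $B_s$ agrees almost everywhere with a continuous function $\bar B$. Properties (a) and (b) pass to $\bar B$ by continuity. □

**LEMMA 3.3.** *Let $s$ be as in Lemma 3.2, and let $0<\rho\le1/4$. There are a cube $\Omega\subseteq[0,1]^3$ of side $4\rho$ and a symmetric matrix $P$ of polynomials of degree at most four such that, for all $t,v\in\Omega$,*
$$0\prec P(v)\preceq O(1)\,I,$$
$$\langle X(s,t),P(v)\rangle=Q_\delta(t-v)+O(\varepsilon+r\rho^5). \tag{8}$$

*Proof.* The unit cube contains at least $(8\rho)^{-3}$ cubes of side $4\rho$ with disjoint interiors. On one of them, say $\Omega$, the integral in Lemma 3.2(c) is $O(\rho^3)$.

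We use the Bramble-Hilbert estimate [4, Section 4.3]: for every $h\in H^5(\Omega)$ there is a polynomial $\pi$ of degree at most four with
$$\sup_\Omega|h-\pi|^2\le O(\rho^7)\int_\Omega\sum_{|\alpha|=5}|\partial^\alpha h|^2 .$$
Apply it to the entries of $\bar B$ and sum. We obtain a symmetric polynomial matrix $P_0$ with $\|\bar B-P_0\|\le a_1\rho^5$ on $\Omega$, for an absolute constant $a_1>0$.

Set $P=P_0+2a_1\rho^5I$. Then $0\prec P-\bar B\preceq3a_1\rho^5I$ on $\Omega$. Both assertions follow from Lemma 3.2 and $\operatorname{tr}X\le r$. □

**REMARK 3.1.** The failure of $Q_\delta$ to be a sum of squares has size $\delta^4$. Ten averaging variables give five derivatives, and hence an error of order $\rho^5$. This leaves room to take $\rho$ much larger than $\delta$.

## 4. A lower bound for every approximation of K

A positive definite polynomial matrix need not have a polynomial factorization $P=U^TU$. We show that near a suitable point it almost has one. The size of the neighborhood depends only polynomially on $r$, and not at all on the smallest eigenvalue of $P$.

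**LEMMA 4.1.** *Let $P$ be a real symmetric $r\times r$ matrix of polynomials of degree at most four in three variables. Assume that $0\prec P(v)\preceq\Lambda I$ on $[-2,2]^3$. Let $P=U^TU$ be its Cholesky factorization, and set $\kappa=10^{-5}r^{-7}$. Then there is $v^0\in[-1,1]^3$ with the following property. For each $J\ge1$ there is a real polynomial matrix $T$ of degree less than $J$ such that*
$$\|U(v^0+w)-T(w)\|\le18\,r\sqrt\Lambda\;\theta^J$$
*whenever $0<\theta\le1/2$, $w\in\mathbb R^3$ and $|w|_\infty\le\theta\kappa$.*

*Proof.* Let $h$ be a real polynomial of degree at most $d$, and let $\bar h$ be the maximum of $|h|$ on a real cube of side $2a$. Markov's inequality [3] bounds each first partial derivative on that cube by $d^2\bar h/a$. Iterating this bound and summing the Taylor series gives
$$|h(v+w)-h(v)|\le\big(e^{3d^2|w|_\infty/a}-1\big)\,\bar h \tag{9}$$
for $v$ in the cube and $w\in\mathbb C^3$.

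*Step 1. Choosing the point.* Let $\Delta_1,\dots,\Delta_r$ be the leading principal minors of $P$, and set $\Delta_0=1$. Each has degree at most $4r$. Their product has degree at most $4r^2$ and is positive on $[-1,1]^3$. Let $v^0$ maximize the product on this cube, and set $\kappa_0=1/(100r^4)$.

Since $e^{0.48}-1<1$, (9) shows that the product does not vanish at $v^0+w$ for any complex $w$ with $|w|_\infty\le\kappa_0$. Hence no $\Delta_i$ vanishes there.

*Step 2. The leading minors are nearly constant.* Set $\kappa_1=\kappa_0/(16r)$, and let $w\in\mathbb C^3$ satisfy $|w|_\infty\le\kappa_1$. The polynomial
$$\zeta\mapsto\Delta_i(v^0+\zeta w)/\Delta_i(v^0)$$
is a product of at most $4r$ factors $1-\zeta/\zeta_l$. By Step 1, each $|\zeta_l|$ exceeds $16r$. Setting $\zeta=1$ gives
$$\left|\frac{\Delta_i(v^0+w)}{\Delta_i(v^0)}-1\right|\le e^{1/4}-1<\frac12 . \tag{10}$$

*Step 3. The Cholesky factor is bounded and holomorphic.* For $j\ge i$, let $\Delta_{ij}$ be the minor of $P$ with rows $1,\dots,i$ and columns $1,\dots,i-1,j$. The entries of $U$ on and above the diagonal are
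$$U_{ij}=\frac{\Delta_{ij}}{\sqrt{\Delta_{i-1}}\sqrt{\Delta_i}} . \tag{11}$$
By (10), the principal square roots extend (11) holomorphically to $v^0+w$ for $|w|_\infty<\kappa_1$. There the denominator has modulus at least $\mu_i/2$, where
$$\mu_i=\sqrt{\Delta_{i-1}(v^0)\Delta_i(v^0)} .$$

At real points of $[-2,2]^3$ we have $U_{ij}^2\le P_{jj}\le\Lambda$. By (10) and (11), it follows that $|\Delta_{ij}|\le\frac32\sqrt\Lambda\,\mu_i$ on the real cube of side $2\kappa_1$ centered at $v^0$. Apply (9) on this cube with $d=4r$. Since $48r^2\kappa/\kappa_1=0.768<1$, we obtain
$$|\Delta_{ij}(v^0+w)|\le\tfrac32e\sqrt\Lambda\,\mu_i\qquad\text{for }w\in\mathbb C^3,\ |w|_\infty\le\kappa .$$
Therefore $|U_{ij}(v^0+w)|\le9\sqrt\Lambda$ for these $w$.

*Step 4. Truncation.* Let $T$ be the Taylor polynomial of $U$ at $v^0$ of degree less than $J$. Its coefficients are real. Suppose that $|w|_\infty\le\theta\kappa$, and apply Cauchy's estimates to $\zeta\mapsto U_{ij}(v^0+\zeta w)$ on $|\zeta|\le1/\theta$. The homogeneous Taylor term of degree $l$ at $w$ is at most $9\sqrt\Lambda\,\theta^l$ in modulus. The terms with $l\ge J$ thus sum to at most $18\sqrt\Lambda\,\theta^J$. There are at most $r^2$ entries, which proves the lemma. □

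**THEOREM 4.1.** *There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every convex $\varepsilon$-approximation $C$ of $K$ satisfies*
$$\operatorname{sd}(C)>\varepsilon^{-1/169}.$$

*Proof.* Let $\Sigma$ be the cone of sums of squares of polynomials of degree at most 85 in three variables. It is closed under uniform convergence on $[-1,1]^3$. To see this, represent its elements by positive semidefinite Gram matrices in a basis that is orthonormal on the cube. The trace of a Gram matrix is the integral of the polynomial, so a convergent sequence has bounded Gram matrices. Since $Q\notin\Sigma$, there is an absolute constant $\gamma>0$ with
$$\max_{u\in[-1,1]^3}|\sigma(u)-Q(u)|\ge\gamma\qquad\text{for all }\sigma\in\Sigma . \tag{12}$$

Set $\eta=\varepsilon^{1/169}$, and suppose that $\operatorname{sd}(C)\le1/\eta$. Choose
$$r=\operatorname{sd}(C)+1\le2/\eta,\qquad\rho=\eta^{34},\qquad\delta=\eta^{42}.$$
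For small $\varepsilon$, Lemmas 3.1-3.3 provide $s$, $\Omega$ and $P$.

Rescale $\Omega$ to $[-2,2]^3$ and apply Lemma 4.1 with $\Lambda=O(1)$ and $J=86$. Let $v^0\in\Omega$ be the resulting point in the original coordinates, and let $P=U^TU$. For $u\in[-1,1]^3$, the displacement $-\delta u$ has size at most $\delta/\rho=\eta^8$ after rescaling. We may therefore take
$$\theta=10^5r^7\eta^8=O(\eta),$$
which is at most $1/2$ for small $\varepsilon$. Thus there is a real polynomial matrix $T$ of degree at most 85 with
$$\|U(v^0-\delta u)-T(u)\|=O(r\eta^{86})\qquad\text{for }u\in[-1,1]^3 . \tag{13}$$

Let $X=X(s,v^0)$, and define
$$F(u)=\delta^{-2}\,U(v^0-\delta u)X^{1/2},\qquad G(u)=\delta^{-2}\,T(u)X^{1/2}.$$
By (8) with $t=v^0$ and $v=v^0-\delta u$,
$$\|F(u)\|^2=\delta^{-4}\langle X,P(v^0-\delta u)\rangle=Q(u)+O\big(\delta^{-4}(\varepsilon+r\rho^5)\big)=Q(u)+O(\eta).$$
In particular, $\|F(u)\|=O(1)$. The operator norm of $X^{1/2}$ is at most $\sqrt r$, so (13) gives
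$$\|F(u)-G(u)\|=O(\delta^{-2}r^{3/2}\eta^{86})=O(\eta^{1/2}).$$
It follows that $\|G(u)\|^2=Q(u)+O(\eta^{1/2})$ on $[-1,1]^3$. But $\|G\|^2\in\Sigma$, which contradicts (12) when $\varepsilon$ is small. □

**REMARK 4.1.** Together with Example 2.2, the theorem shows that the least order of an $\varepsilon$-approximation of $K$ lies between two fixed powers of $1/\varepsilon$. By projection, the lower bound also holds with more variables or higher degree. Hence no semidefinite hierarchy for these problems, with objective-independent feasible sets, has a worst-case error that decays faster than every power of its order.

## 5. Examples

We first construct the outcome polyhedra for Example 2.1. For $L\ge1$, let
$$\Pi_L=\operatorname{conv}\{(u,u^2)\mid u=0,\,2^{-L},\,2\cdot2^{-L},\dots,1\}.$$
The following description uses the tent-map identity that appears in Yarotsky [20].

**EXAMPLE 5.1.** The polygon $\Pi_L$ is the outcome set of the system
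$$z_0,\dots,z_L\ge0,\qquad z_k\le2z_{k-1},\qquad z_k\le2-2z_{k-1}\qquad(k=1,\dots,L)$$
under the map $u=z_0$, $\ w=z_0-\sum_{k=1}^L4^{-k}z_k$.

To verify this, fix $z_0=u\in[0,1]$. The sum ranges over an interval $[0,h_L(u)]$. We claim that $h_L$ is the piecewise linear interpolant of $u-u^2$ at the multiples of $2^{-L}$. This holds for $h_0=0$. For $L\ge1$,
$$h_L(u)=\max\{\tfrac14(v+h_{L-1}(v))\mid0\le v\le\min(2u,2-2u)\}.$$
By induction, $v+h_{L-1}(v)$ interpolates the increasing function $2v-v^2$. The maximum is therefore attained at $v=\min(2u,2-2u)$, where $\frac14(2v-v^2)=u-u^2$. The claim follows, and the outcome set is $\{(u,w)\mid u-h_L(u)\le w\le u\}=\Pi_L$.

Let $Y_L\subseteq\mathbb R^{182}$ be the product of 91 copies of $\Pi_L$. It has $(2^L+1)^{91}$ extreme points. After slack variables are added, $Y_L=D[Z]$ for a compact decision polyhedron $Z$ with $n=91(3L+1)$ variables.

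**THEOREM 5.1.** *For all sufficiently large $L$, every exact convexification $C$ of the bilinear programs (1) over $Y_L\times Y_L$ satisfies*
$$\operatorname{sd}(C)\ge2^{L/170}.$$
*Consequently, the least order of an exact convexification is $2^{\Theta(n)}$, and it is polynomially related to the number of extreme points of $Y_L$.*

*Proof.* Index the 91 factors by the pairs $1\le i\le j\le13$, and write their coordinates as $(u_{ij},w_{ij})$. The following are linear functions of $(y,y',yy'^T)$:
$$g_1=\sum_{i\le j}(w_{ij}+w'_{ij}-2u_{ij}u'_{ij}),$$
$$g_2=\sum_{i\le j}(2u_{ij}-u_{ii}-u_{jj})(2u'_{ij}-u'_{ii}-u'_{jj}).$$

At a pair of extreme points, $g_1=\sum(u_{ij}-u'_{ij})^2$, and this vanishes only if $y=y'$. When $y=y'$, the function $g_2$ is a sum of squares. Thus
$$F=H(Y_L)\cap\{g_1\le0,\ g_2\le0\}$$
is generated by the pairs of extreme points with
$$y=y',\qquad u_{ij}=(x_i+x_j)/2,\qquad\text{where }x_i=u_{ii}.$$
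The vectors $x$ that occur form a set $\Gamma\subseteq[0,1]^{13}$, which contains the grid of spacing $2^{1-L}$.

At these points, $x_ix_j=2w_{ij}-(w_{ii}+w_{jj})/2$. Every monomial in $x$ of degree one or two is therefore linear in $y$. Every monomial of degree three or four is bilinear in $(y,y')$. Hence some linear map $\Phi$ sends $F$ onto $\operatorname{conv}\phi(\Gamma)$. By (3), this set is a $2^{2-L}$-approximation of $K$.

For $\tau>0$, let $C_\tau=C\cap\{g_1\le\tau,\ g_2\le\tau\}$. Since $C$ is dense in $H(Y_L)$, each point of $F$ is a limit of points of $C_\tau$. By compactness of $H(Y_L)$, the largest distance from a point of $C_\tau$ to $F$ tends to zero with $\tau$. For small $\tau$, the set $\Phi[C_\tau]$ is therefore a $2^{3-L}$-approximation of $K$. Theorem 4.1 gives
$$\operatorname{sd}(C)+2\ge\operatorname{sd}(\Phi[C_\tau])>2^{(L-3)/169}.$$
This proves the lower bound for large $L$. The upper bound is (2). □

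The obstruction persists for polytopes over which optimization is easy.

**COROLLARY 5.1.** *Let $I_L=\operatorname{conv}(\mathbb Z^{2379}\cap2^LK)$. A rational linear function can be minimized over $I_L$ in time polynomial in $L$ and the bit length of the function. Nevertheless, $\operatorname{sd}(I_L)\ge2^{L/170}$ for all sufficiently large $L$.*

*Proof.* Khachiyan and Porkolab [15] proved that linear optimization over the integer points of a convex set takes polynomial time when the set is defined by a first-order formula over the reals with a fixed number of free and quantified variables. By Carathéodory's theorem, $2^LK$ has such a formula, of length $O(L)$.

The monomials are affinely independent on the cube, so $K$ contains a cube with some center $y^c$ and side $2a>0$. Let $y\in K$, and let $L$ be large enough that $\lambda=2^{-L}/a\le1$. By convexity, $K$ contains the cube of side $2^{1-L}$ centered at $(1-\lambda)y+\lambda y^c$. That cube contains a point of $2^{-L}\mathbb Z^{2379}$, and this point is within $O(2^{-L})$ of $y$. Thus $2^{-L}I_L$ is an $O(2^{-L})$-approximation of $K$, and Theorem 4.1 applies. □

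Finally, a lower bound in a fixed outcome dimension passes to every decision set that projects onto the outcome set. This gives consequences for 0-1 polytopes. Hard 0-1 polytopes were shown to exist by counting in [5], and explicit ones for linear descriptions appear in [12].

**COROLLARY 5.2.**

*(a) For $x\in\{0,\dots,2^L-1\}^{13}$, list the binary digits of the entries of $\phi(x)$, using $4L$ digits for each entry. The convex hull $V_L\subseteq\mathbb R^{9516L}$ of these 0-1 vectors satisfies $\operatorname{sd}(V_L)\ge2^{L/170}$ for all sufficiently large $L$.*

*(b) The correlation polytope $\operatorname{COR}_n=\operatorname{conv}\{zz^T\mid z\in\{0,1\}^n\}$ satisfies $\operatorname{sd}(\operatorname{COR}_n)\ge2^{\Omega(n/\log n)}$.*

*Proof.* The vector $\phi(2^{-L}x)$ is a linear function of the listed digits. By (3), a linear image of $V_L$ is a $2^{2-L}$-approximation of $K$. Theorem 4.1 gives (a).

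For (b), we use the standard device of encoding a computation in a face, as in [10]. Two $L$-bit integers can be multiplied by a Boolean circuit of size $O(L\log L)$ [14]. The digits in (a) can therefore be computed from those of $x$ by $O(L\log L)$ AND and NOT gates. Choose $L=\Omega(n/\log n)$ so that the inputs and gates can be assigned distinct coordinates of $z$.

For an AND gate with inputs $a,b$ and output $g$, form $ab-2ag-2bg+3g$. For a NOT gate with input $a$ and output $g$, form $(a+g-1)^2$. On 0-1 vectors, each expression is nonnegative and vanishes exactly when the gate is evaluated correctly. Their sum is an affine function of $zz^T$. Its zero set in $\operatorname{COR}_n$ is a face that projects onto $V_L$, so (b) follows from (a). □

**REMARK 5.1.** The dimensions and exponents above are not optimized, and we do not determine the least dimension in which such lower bounds hold. The bounds concern convex feasible sets that are fixed before the objective is known. They do not restrict methods that branch, pivot or generate cuts in response to a particular objective.
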